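# THE EXACT SMOOTHNESS OF ITERATED PROXIMAL THRESHOLDING OVER ORTHONORMAL BASES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the operators obtained by composing nonexpansive affine maps with proximal thresholding steps over orthonormal bases, with no bound on the number of steps or on the intermediate dimensions. For soft thresholding, they are known to approximate every nonexpansive map. For the penalties $\tau|\cdot|^p$, where $1<p<+\infty$, $p\neq2$, and $\tau\ge0$ is free, we find a critical smoothness exponent $s_*=(1+\min\{p,p/(p-1)\})/2$. On a cube, these operators form a bounded subset of $H^{s_*}$ modulo constants, and they approximate every map of sufficiently small $C^\sigma$ norm if $\sigma>s_*$. Up to the endpoint, the same holds for a class of fixed thresholders. In particular, tanh networks whose weights have spectral norm at most one have critical exponent $7/6$. The proof rests on a sharp semigroup theorem: for the above values of $p$, $e^{-t(-\Delta)^s}$ is a contraction semigroup on $L^p$ of the circle if and only if $s\le s_*$.

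## 1 Problem formulation

All Hilbert spaces below are real and separable, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. We fix integers $d,m\ge1$, set $Q=[0,1]^d$, and write $p^*=p/(p-1)$.

In the algorithm of Combettes and Pesquet [7], which extends that of [9], gradient steps alternate with operators of the form

$$x\mapsto\sum_k\varrho_k(\langle x\mid e_k\rangle)\,e_k,\tag{1.1}$$

where $(e_k)$ is an orthonormal basis and each $\varrho_k$ is a proximity operator on $\mathbb R$ that fixes $0$. Such functions are exactly the nondecreasing nonexpansive functions that fix $0$ [7, Proposition 2.4]. For least-squares problems, the gradient step is affine and nonexpansive. Letting the bases and the affine maps change from step to step leads to the following model. It covers unrolled thresholding algorithms with nonexpansive steps, as well as spectrally normalized neural networks (see [8]).

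**Definition 1.1** Let $\mathcal T$ be a set of proximity operators on $\mathbb R$ that fix $0$. A *$\mathcal T$-cascade* is a finite composition of nonexpansive affine maps between Hilbert spaces and of operators (1.1) with all $\varrho_k\in\mathcal T$. We denote by $\mathcal N(\mathcal T)$ the closure in $C(Q;\mathbb R^m)$ of the restrictions to $Q$ of the $\mathcal T$-cascades from $\mathbb R^d$ to $\mathbb R^m$.

A motivation of [7] was to gain flexibility by using rules other than soft thresholding. It is therefore natural to ask how $\mathcal N(\mathcal T)$ depends on the rule. The approximation power of such compositions was studied in [2, 16, 17], and density theorems were recently obtained in [11, 14].

**Proposition 1.2** [11] *If $\mathcal T=\{\max\{\cdot,0\}\}$, then $\mathcal N(\mathcal T)$ is the set of all nonexpansive maps from $Q$ to $\mathbb R^m$.*

On bounded sets, $\max\{\cdot,0\}$ is a shifted soft thresholder, so Proposition 1.2 settles the case of the penalties $\tau|\cdot|$. The penalties $\tau|\cdot|^2$ produce only affine maps. We address all the other power penalties, which appear in [7, Example 2.7 and Problem 5.1], together with common saturating rules.

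**Problem 1.3** Describe $\mathcal N(\mathcal T)$ in each of the following cases.

- **(P)** $\mathcal T=\mathcal T_p=\{\operatorname{prox}_{\tau|\cdot|^p}\mid\tau\ge0\}$, where $p\in\,]1,+\infty[\,\smallsetminus\{2\}$. Here we set $q=\max\{p,p^*\}$.
- **(C)** $\mathcal T=\{\varrho\}$, where $\varrho(0)=0$, $\varrho'$ is Lipschitz continuous with values in $[0,1]$, and
$$(\forall\xi\in\mathbb R)\quad1-\varrho'(\xi)=|\xi|^{q-2}e^{g(\xi)}\tag{1.2}$$
for some $q\ge3$ and some Lipschitz continuous $g\colon\mathbb R\to\mathbb R$.

The answer is governed by the number

$$s_q=\frac{1+q^*}{2}=1+\frac1{2(q-1)}\in\,]1,3/2[.\tag{1.3}$$

Our main result (Theorem 5.4) states that, whenever $1<s<s_q<\sigma<2$, there are constants $c,C>0$ such that

$$\{f\mid\|f\|_{C^\sigma(Q)}\le c\}\subset\mathcal N(\mathcal T)\subset\{f\mid\|f-f(0)\|_{H^s(Q)}\le C\}.\tag{1.4}$$

In case (P), $s=s_q$ is allowed, and we also characterize $\mathcal N(\mathcal T)$ exactly (Proposition 5.2). Thus, no amount of depth or width can remove the fraction of a derivative that these rules add to nonexpansiveness. Conversely, each inclusion in (1.4) shows that the exponent in the other cannot be improved.

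Ordinary composition estimates, such as those of [4], lose a constant at each step and therefore cannot give (1.4). We show instead that power thresholding does not increase the homogeneous $H^{s_q}$ seminorm at all. For orders $s\le1$, every nonexpansive function has this property, as in the theory of Beurling and Deny [3]. For $1<s<3/2$, it already fails for the absolute value [15].

The property is a consequence of Theorem 3.3, which determines when the fractional heat semigroup on the circle is $L^p$-contractive. Contractivity is classical for $s\le1$. Langer and Maz'ya [12] showed that it fails for differential operators of order greater than two if $p\ne2$. To the best of our knowledge, the threshold in between is new.

Section 2 fixes the notation and Section 3 treats the semigroup. The right and left inclusions in (1.4) are proved in Sections 4 and 5, respectively. Section 6 contains applications.

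## 2 Sobolev energies

Set $\xi^{\langle r\rangle}=\operatorname{sign}(\xi)|\xi|^r$. Then

$$\pi=\operatorname{prox}_{\tau|\cdot|^p}\xi\quad\Leftrightarrow\quad\xi=\pi+\tau p\,\pi^{\langle p-1\rangle},\tag{2.1}$$

and the maps $\xi\mapsto\xi^{\langle p-1\rangle}$ and $\xi\mapsto\xi^{\langle p^*-1\rangle}$ are inverse to each other.

The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its normalized measure, and $\Lambda^\alpha=(-\Delta)^{\alpha/2}$ is the Fourier multiplier $|k|^\alpha$. For a square-integrable function $f$ on $\mathbb T$ with values in a Hilbert space, we set

$$E_s(f)=\sum_{k\in\mathbb Z}|k|^{2s}\|\widehat f(k)\|^2\in[0,+\infty].$$

This energy is the sum of the energies of the coefficients of $f$ in any orthonormal basis. It does not increase when $f$ is composed with a nonexpansive affine map. The associated bilinear form is written $E_s(\cdot,\cdot)$.

Let $1<s<2$ and $\Delta_hf=f(\cdot+h)-f$. By scaling, there exists $c_s>0$ such that $|k|^{2s}=c_s\int_0^\infty(k^2h^2-|e^{ikh}-1|^2)h^{-1-2s}dh$, and the integrand is nonnegative. Hence, for real $f_1,f_2\in H^s(\mathbb T)$,

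$$E_s(f_1,f_2)=c_s\int_0^\infty\!\!\int_{\mathbb T}\big(h^2f_1'f_2'-\Delta_hf_1\,\Delta_hf_2\big)\frac{dh}{h^{1+2s}}.\tag{2.2}$$

Finally, $H^s(Q)$ and $C^\sigma(Q)$ are the usual Sobolev and Hölder spaces. In particular, $C^\sigma=C^{1,\sigma-1}$ for $1<\sigma<2$.

## 3 The fractional heat semigroup

Throughout this section, $q\in\,]2,+\infty[$ and $\varepsilon=1/(q-1)$. Thus

$$2s_q=2+\varepsilon,\qquad q^*=1+\varepsilon,\qquad(q-2)\varepsilon=1-\varepsilon.\tag{3.1}$$

The next inequality is the key to the paper. Its proof uses the extension of Caffarelli and Silvestre [6] and a conjugate pair of the type studied by Muckenhoupt and Stein [13].

**Proposition 3.1** *For every real $b\in C^\infty(\mathbb T)$, $\ \int_{\mathbb T}b^{\langle q-1\rangle}\Lambda^{2+\varepsilon}b\ge0$.*

*Proof.* By approximation, we may assume that $b$ is a nonconstant trigonometric polynomial. After adding an arbitrarily small constant, we may also assume that its zeros are simple.

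Let $\mu(t)$ be the multiple of $t^{\varepsilon/2}K_{\varepsilon/2}(t)$ such that $\mu(0)=1$, where $K_{\varepsilon/2}$ is the modified Bessel function. Then $\mu''+(1-\varepsilon)\mu'/t=\mu$, the functions $\mu$ and $\mu'$ decay exponentially, and $t^{1-\varepsilon}\mu'(t)\to-\kappa<0$ as $t\downarrow0$. On $\mathbb T\times\,]0,+\infty[$, define

$$U(x,y)=\sum_k\widehat b(k)\mu(|k|y)e^{ikx},\qquad v=U_x,\qquad A=\varepsilon U-yU_y,\qquad Z=yv.$$

We have $\operatorname{div}(y^{1-\varepsilon}\nabla U)=\operatorname{div}(y^{1-\varepsilon}\nabla v)=0$. Let $(\mathbf e_1,\mathbf e_2)$ be the canonical basis of $\mathbb R^2$ and set $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$. The equation for $U$ gives $A_y=yv_x$, and therefore

$$\nabla Z=y\nabla v+v\mathbf e_2,\qquad\nabla A=yJ\nabla v+\varepsilon v\mathbf e_1=J\nabla Z+(1+\varepsilon)v\mathbf e_1.\tag{3.2}$$

Set $F=(A,Z)$, $r=\|F\|$, $\Phi=vr^{q-2}$, and $\Theta=(A\nabla Z-Z\nabla A)/r^2$. Consider the vector field

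$$Y=y^{1-\varepsilon}\,\Phi\Big(\nabla v-\frac{1-\varepsilon}{1+\varepsilon}\,vJ\Theta\Big).\tag{3.3}$$

Since $v=Z/y$, the field $Y$ is a combination, with smooth coefficients, of functions of $F$ that are smooth off the origin and positively homogeneous of degree $q-1>1$. Thus $Y$, extended by $0$ where $r=0$, is of class $C^1$, and $\operatorname{div}Y=0$ where $r=0$. We claim that, where $r>0$,

$$\operatorname{div}Y=y^{1-\varepsilon}r^{q-2}\|N\|^2,\quad\text{with}\quad N=\nabla v+(1-\varepsilon)\frac{v^2}{r^2}F.\tag{3.4}$$

Locally, $\Theta$ is the gradient of the polar angle of $F$. Hence $\operatorname{div}J\Theta=0$ and $\nabla(Z/r)\perp J\Theta$. Moreover, by (3.1),

$$y^{1-\varepsilon}v\Phi=|\Phi|^{1+\varepsilon}|Z/r|^{1-\varepsilon}.$$

It follows that $\operatorname{div}(y^{1-\varepsilon}v\Phi J\Theta)=(1+\varepsilon)y^{1-\varepsilon}v\langle\nabla\Phi\mid J\Theta\rangle$ where $v\neq0$. Where $v=0$, both sides vanish. Consequently,

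$$\operatorname{div}Y=y^{1-\varepsilon}\langle\nabla\Phi\mid\nabla v-(1-\varepsilon)vJ\Theta\rangle.\tag{3.5}$$

From (3.2) we get $J\Theta=\nabla r/r-(1+\varepsilon)vF/r^2$. Setting $M=v(r\nabla r-\varepsilon vF)/r^2$ and using (3.1), we obtain

$$\nabla\Phi=r^{q-2}\big(N+(q-2)M\big),\qquad\nabla v-(1-\varepsilon)vJ\Theta=N-(1-\varepsilon)M.\tag{3.6}$$

Next, (3.2) and the identity $(Z\operatorname{Id}+AJ)F=r^2\mathbf e_2$ yield

$$r\nabla r-\varepsilon vF=y(Z\operatorname{Id}+AJ)\nabla v+(1-\varepsilon)vZ\mathbf e_2=y(Z\operatorname{Id}+AJ)N.$$

Thus $M=Z(Z\operatorname{Id}+AJ)N/r^2$, so that $\langle M\mid N\rangle=\|M\|^2=Z^2\|N\|^2/r^2$. In turn,

$$\langle N+(q-2)M\mid N-(1-\varepsilon)M\rangle=\|N\|^2+\big((q-2)\varepsilon-(1-\varepsilon)\big)\|M\|^2=\|N\|^2.$$

Together with (3.5) and (3.6), this proves (3.4).

The function $I(y)=\int_{\mathbb T}\langle Y(x,y)\mid\mathbf e_2\rangle\,dx$ is therefore nondecreasing. As $y\to+\infty$, $F$ stays bounded while $v$, $\nabla v$, and $\nabla F$ decay exponentially. Hence $I(y)\to0$, and so $I\le0$.

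Now let $y\downarrow0$. Then $F(\cdot,y)\to(\varepsilon b,0)$ in $C^1(\mathbb T)$, while $v\to b'$ and $y^{1-\varepsilon}v_y\to-\kappa\Lambda^\varepsilon b'$ uniformly. Since $|\langle J\Theta\mid\mathbf e_2\rangle|\le\|F_x\|/r$, the second term of (3.3) contributes $O(y^{1-\varepsilon}\int_{\mathbb T}r^{q-3}dx)$ to $I(y)$. The last integral stays bounded. This is clear if $q\ge3$. If $2<q<3$, it follows from $r\ge|A|$, the $C^1$ convergence, and the simplicity of the zeros of $b$. We conclude that

$$0\ge\lim_{y\downarrow0}I(y)=-\kappa\varepsilon^{q-2}\int_{\mathbb T}|b|^{q-2}b'\Lambda^\varepsilon b'=-\frac{\kappa\varepsilon^{q-2}}{q-1}\int_{\mathbb T}b^{\langle q-1\rangle}\Lambda^{2+\varepsilon}b.\qquad\square$$

**Proposition 3.2** *Let $s_q<s<3/2$. Then there exists a real trigonometric polynomial $a$ such that $\int_{\mathbb T}a^{\langle q^*-1\rangle}\Lambda^{2s}a<0$.*

*Proof.* It suffices to find a smooth $a$. Set $h(x)=xe^{-x^2/2}$ and let $H$ be the function on $\mathbb R$ with Fourier transform $|\xi|^{2s}\widehat h(\xi)$. Two integrations by parts give $H(x)=O((1+x^2)^{-1})$. Since $x^{\langle\varepsilon\rangle}$ is a positive multiple of $\int_0^\infty\sin(x\xi)\xi^{-1-\varepsilon}d\xi$, Fubini's theorem shows that $\int_{\mathbb R}x^{\langle\varepsilon\rangle}H(x)dx$ is a positive multiple of $\int_0^\infty\xi^{2s-\varepsilon}e^{-\xi^2/2}d\xi$. We can therefore fix a small $t>0$ such that

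$$\int_{\mathbb R}(x-th(x))^{\langle\varepsilon\rangle}H(x)\,dx>0.\tag{3.7}$$

For $\delta\in\,]0,1]$, set $a_\delta(x)=\sin x-t\delta\sum_{j\in\mathbb Z}h((x+2\pi j)/\delta)$. Fourier multipliers commute with periodization. Unfolding and rescaling thus give

$$\int_{\mathbb T}a_\delta^{\langle\varepsilon\rangle}\Lambda^{2s}a_\delta=\int_{\mathbb T}a_\delta^{\langle\varepsilon\rangle}\sin-\frac{t\,\delta^{2+\varepsilon-2s}}{2\pi}\int_{\mathbb R}\Big(\frac{a_\delta(\delta x)}\delta\Big)^{\langle\varepsilon\rangle}H(x)\,dx.$$

The first term on the right is bounded. As $\delta\downarrow0$, we have $a_\delta(\delta x)/\delta\to x-th(x)$ and $|a_\delta(\delta x)/\delta|\le|x|+C$, so the last integral tends to that in (3.7). Since $2+\varepsilon-2s<0$, the left-hand side tends to $-\infty$. $\square$

**Theorem 3.3** *Let $p\in\,]1,+\infty[\,\smallsetminus\{2\}$ and $s>0$. Then the following are equivalent.*

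(i) *For every $t>0$, $e^{-t\Lambda^{2s}}$ is nonexpansive on $L^p(\mathbb T)$.*

(ii) $2s\le1+\min\{p,p^*\}$.

*Proof.* Set $q=\max\{p,p^*\}$. By duality, (i) holds for $p$ if and only if it holds for $p^*$. By Bochner subordination, if $0<s'<s$, then $e^{-t\Lambda^{2s'}}$ is an average of the operators $(e^{-u\Lambda^{2s}})_{u>0}$. Hence (i) passes from $s$ to $s'$. Finally, if $a$ is a real trigonometric polynomial, then so is $a_t=e^{-t\Lambda^{2s}}a$, and

$$\frac d{dt}\|a_t\|_p^p=-p\int_{\mathbb T}a_t^{\langle p-1\rangle}\Lambda^{2s}a_t.$$

Thus Proposition 3.1 and density give (i) for $s=s_q$, hence for $s\le s_q$. Proposition 3.2 rules out (i) for $s_q<s<3/2$, hence for all $s>s_q$. $\square$

## 4 Regularity of thresholding cascades

The passage from a semigroup to a proximity operator in the next proof is a classical argument; see [5, Chapitre IV].

**Theorem 4.1** *In case (P), let $R$ be a cascade defined on a Hilbert space $\mathcal H$, and let $\gamma\colon\mathbb T\to\mathcal H$ be continuous. Then $E_{s_q}(R\circ\gamma)\le E_{s_q}(\gamma)$.*

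*Proof.* By Section 2, it suffices to compare a real function $a\in C(\mathbb T)$ with $b=\operatorname{prox}_{\tau|\cdot|^p}\circ\,a$. By (2.1), $a=b+\tau p\,b^{\langle p-1\rangle}$. The operator $L_t=\operatorname{Id}-e^{-t\Lambda^{2s_q}}$ is self-adjoint and positive on $L^2(\mathbb T)$. Theorem 3.3 and Hölder's inequality give $\langle b^{\langle p-1\rangle}\mid L_tb\rangle\ge0$. Hence $\langle a\mid L_ta\rangle\ge\langle b\mid L_tb\rangle$. Dividing by $t$ and letting $t\downarrow0$, we conclude by monotone convergence. $\square$

To handle case (C), we recast Proposition 3.1 as a bound on the defect in the Stroock–Varopoulos inequality (see [18]). For a function $\ell$ such that $e^{\ell}$ and $e^{-\ell}$ are locally integrable, set

$$\begin{aligned}D_\ell(\xi,\eta)&=\int_\xi^\eta\!\!\int_\xi^\eta\big(\cosh(\ell(t)-\ell(t'))-1\big)\,dt\,dt'\\&=\Big(\int_\xi^\eta e^{\ell}\Big)\Big(\int_\xi^\eta e^{-\ell}\Big)-(\eta-\xi)^2.\end{aligned}\tag{4.1}$$

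This function is continuous and nonnegative. For $1<s<2$, set

$$\mathcal D_{\ell,s}(u)=c_s\int_0^\infty\!\!\int_{\mathbb T}D_\ell(u(x),u(x+h))\,dx\,\frac{dh}{h^{1+2s}}.$$

**Lemma 4.2** *Let $\tilde q>3$, $s=s_{\tilde q}$, and $\tilde\ell=(1-2/\tilde q)\log|\cdot|$. Then $\mathcal D_{\tilde\ell,s}(u)\le E_s(u)$ for every real $u\in H^s(\mathbb T)$.*

*Proof.* Suppose first that $u=b^{\langle\tilde q/2\rangle}$ with $b$ smooth, and set $f_\pm=\int_0^ue^{\pm\tilde\ell}$. Then $f_+$ and $f_-$ are positive multiples of $b^{\langle\tilde q-1\rangle}$ and $b$, respectively, and $f_+'f_-'=u'^2$. The functions $u$ and $f_\pm$ lie in $C^{3/2}\subset H^s$. By (2.2), (4.1), and Proposition 3.1,

$$E_s(u)-\mathcal D_{\tilde\ell,s}(u)=E_s(f_+,f_-)\ge0.$$

By Fatou's lemma, it remains to show that such functions $u$ are dense in $H^s$. It is enough to approximate a trigonometric polynomial $u$ with simple zeros. Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $0$ near $0$, and equal to $1$ outside $[-1,1]$. Then $u_\delta=u\,\chi(u/\delta)^{\tilde q}$ has the required form, with $b=u^{\langle2/\tilde q\rangle}\chi(u/\delta)^2$.

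The difference $u-u_\delta$ is supported on a set of measure $O(\delta)$, and its derivatives of orders $0$, $1$, and $2$ are $O(\delta)$, $O(1)$, and $O(1/\delta)$. Hence $E_s(u-u_\delta)\le E_1(u-u_\delta)^{2-s}E_2(u-u_\delta)^{s-1}=O(\delta^{3-2s})\to0$. $\square$

**Theorem 4.3** *In case (C), let $1<s<s_q$. Then there exists $C=C(\varrho,s)$ such that $E_s(R\circ\gamma)\le E_s(\gamma)+C$ for every cascade $R$ defined on a Hilbert space $\mathcal H$ and every nonexpansive $\gamma\colon\mathbb T\to\mathcal H$.*

*Proof.* Choose $\tilde q>q$ such that $s=s_{\tilde q}$, and let $\tilde\ell$ be as in Lemma 4.2. Define a strictly increasing function $V$, and a function $\ell$ on $V(\mathbb R)\smallsetminus\{0\}$, by

$$V(\xi)=\int_0^\xi\sqrt{1-\varrho'^2},\qquad\ell(V(\xi))=\frac12\log\frac{1-\varrho'(\xi)}{1+\varrho'(\xi)}.$$

Then $\int_{V(\xi)}^{V(\eta)}e^{\pm\ell}=\int_\xi^\eta(1\mp\varrho')$, so that (4.1) becomes

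$$(\eta-\xi)^2-(\varrho(\eta)-\varrho(\xi))^2=(V(\eta)-V(\xi))^2+D_\ell(V(\xi),V(\eta)).\tag{4.2}$$

By (1.2), $V(\xi)=\xi^{\langle q/2\rangle}\int_0^1t^{q/2-1}e^{g_1(t\xi)}dt$, where $g_1=(g+\log(1+\varrho'))/2$ is Lipschitz continuous. The logarithm of this integral is Lipschitz continuous in $\xi$, and so is $\ell(V(\xi))-(q/2-1)\log|\xi|$. Hence

$$\ell(V(\xi))=\theta\,\tilde\ell(V(\xi))+(1-\theta)g_2(\xi),\qquad\theta=\frac{1-2/q}{1-2/\tilde q}\in\,]0,1[,$$

where $g_2$ has a finite Lipschitz constant $L$. The convexity and nonnegativity of $\cosh-1$ now give

$$D_\ell(V(\xi),V(\eta))\le D_{\tilde\ell}(V(\xi),V(\eta))+\big(\cosh(L|\eta-\xi|)-1\big)(V(\eta)-V(\xi))^2.\tag{4.3}$$

Let $a\in H^s(\mathbb T)$ be real and nonexpansive, and set $u=V\circ a$. The derivatives of $u$ and $\varrho\circ a$ are products of $a'\in H^{s-1}$ by $C^{1/2}$ functions. Since $s-1<1/2$, both $u$ and $\varrho\circ a$ lie in $H^s$. Moreover, $a'^2-((\varrho\circ a)')^2=u'^2$. Thus (2.2) and (4.2) yield

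$$E_s(\varrho\circ a)-E_s(a)=\mathcal D_{\ell,s}(u)-E_s(u).$$

We have $|\Delta_ha|\le\min\{h,\pi\}$. Applying (4.3), Lemma 4.2, and then (4.2), we obtain

$$E_s(\varrho\circ a)-E_s(a)\le C\int_0^\infty\min\{h,\pi\}^2\big(\|\Delta_ha\|_2^2-\|\Delta_h(\varrho\circ a)\|_2^2\big)\frac{dh}{h^{1+2s}}.\tag{4.4}$$

We may assume that $E_s(\gamma)<+\infty$. Let $\gamma=\gamma_0,\dots,\gamma_n=R\circ\gamma$ be the successive images of $\gamma$ in the cascade; all are nonexpansive. By induction, they lie in $H^s$, and (4.4) holds with $(\gamma_{j},\gamma_{j+1})$ in place of $(a,\varrho\circ a)$. Indeed, at a thresholding step we sum (4.4) over the coefficients, and at an affine step the left-hand side is nonpositive and the right-hand side is nonnegative. On summing over $j$, both sides telescope. Therefore

$$E_s(R\circ\gamma)-E_s(\gamma)\le C\int_0^\infty\min\{h,\pi\}^4h^{-1-2s}dh<+\infty.\qquad\square$$

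**Corollary 4.4** *Let $1<s\le s_q$ in case (P), and $1<s<s_q$ in case (C). Then $\{f-f(0)\mid f\in\mathcal N(\mathcal T)\}$ is bounded in $H^s(Q;\mathbb R^m)$.*

*Proof.* Fix a smooth nonexpansive $\omega\colon\mathbb T\to\mathbb R$ such that $\omega(t)=t$ on $[0,1]$. Given a cascade $R$, define $\widetilde R(t)=R(\omega(t_1),\dots,\omega(t_d))-R(0)$ on $\mathbb T^d$. Apply Theorem 4.1 or 4.3 in each variable and integrate in the others. Since $\sum_j|k_j|^{2s}$ is comparable to $\|k\|^{2s}$ and $\widetilde R$ is uniformly bounded, this bounds $\widetilde R$ in $H^s(\mathbb T^d)$ independently of $R$. Now restrict to $Q$. The bound passes to uniform limits by weak compactness. $\square$

## 5 Approximation by thresholding cascades

**Definition 5.1** Let $X\subset Q$ be finite and nonempty. A positive semidefinite symmetric bilinear form $B$ on $\mathbb R^X$ is *$q$-admissible* if $B(1,1)=0$ and

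$$(\forall a\in\mathbb R^X)\quad B(a,a^{\langle q-1\rangle})\ge0.\tag{5.1}$$

We write $B(a)=B(a,a)$. For a vector-valued function $f$, $B(f)$ denotes the sum of the values of $B$ at the components of $f|_X$ in an orthonormal basis.

Condition (5.1) is unchanged when $q$ is replaced by $q^*$. Hence, by (2.1),

$$(\forall\varrho\in\mathcal T_q\cup\mathcal T_{q^*})(\forall a\in\mathbb R^X)\quad B(\varrho\circ a)\le B(a).\tag{5.2}$$

The next proof deforms a finite configuration along a segment of Gram forms in a larger space. This is a classical device in the geometry of contractions; see [1].

**Proposition 5.2** *In the setting of Problem 1.3, let $f\in C(Q;\mathbb R^m)$ satisfy*

$$B(f)\le B(\operatorname{Id})\quad\text{for every finite }X\subset Q\text{ and every }q\text{-admissible }B.\tag{5.3}$$

*Then $f$ is a uniform limit of $\mathcal T$-cascades that involve only finite-dimensional spaces. In case (P), conversely, every $f\in\mathcal N(\mathcal T)$ satisfies (5.3).*

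*Proof.* An admissible form is a sum of squares of linear functionals that vanish on constants. It therefore does not increase under nonexpansive affine maps, and the last assertion follows from (5.2).

For the first assertion, equicontinuity allows us to fix a finite set $X\subset Q$ and $\delta>0$, and to approximate $f$ within $2\delta$ on $X$. Let $W=\{w\in\mathbb R^X\mid\sum_xw_x=0\}$. For a scalar or vector-valued function $z$ on $X$ and for $a\in\mathbb R^X$, define quadratic forms on $W$ by

$$G_z(w)=\Big\|\sum_xw_xz(x)\Big\|^2,\qquad K_a(w)=\langle w\mid a\rangle\langle w\mid a^{\langle q-1\rangle}\rangle.$$

Every linear functional on the space of quadratic forms on $W$ is given by $\langle\cdot\mid a\rangle\langle\cdot\mid b\rangle\mapsto B(a,b)$, for a symmetric bilinear form $B$ that annihilates constants. It is nonnegative on all the $K_a$ and on all positive semidefinite forms exactly when $B$ is $q$-admissible. By (5.3) and the bipolar theorem, $G_{\operatorname{Id}}-G_f$ lies in the closed convex cone generated by these forms.

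Set $z_0(x)=(x,\delta1_{\{x\}})\in\mathbb R^d\times\mathbb R^X$, so that $G_{z_0}=G_{\operatorname{Id}}+\delta^2\|\cdot\|^2$. Since $K_{ta}=t^qK_a$ for $t>0$, there is a finite sum $K=\sum_{l=1}^LK_{a_l}$ such that

$$G_{z_0}-K\ge G_f+\delta^2\|\cdot\|^2/2.\tag{5.4}$$

In particular, $G_{z_0}-\theta K\ge\delta^2\|\cdot\|^2/2$ for every $\theta\in[0,1]$. We need two observations.

(a) Let $z\colon X\to\mathbb R^d\times\mathbb R^X$, $\varrho\in\mathcal T$, and $\tilde a\in\mathbb R^X$, and suppose that $G_{\tilde a}\le G_z$. Then $\tilde a(x)=\langle z(x)\mid e\rangle+\beta$ for some $\beta\in\mathbb R$ and some $e$ of norm at most $1$ in the span of the differences $z(x)-z(x')$. This span is a proper subspace, so we can add an orthogonal vector, and adjust $\beta$, to get $\|e\|=1$. The map

$$y\mapsto y+\big(\varrho(\langle y\mid e\rangle+\beta)-\langle y\mid e\rangle-\beta\big)e\tag{5.5}$$

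is nonexpansive, and it subtracts $G_{\tilde a}-G_{\varrho\circ\tilde a}$ from $G_z$.

(b) For all $a\in\mathbb R^X$ and $\eta>0$, there exist $\varrho\in\mathcal T$, $\tilde a\in\mathbb R^X$, and $\lambda\in\,]0,\eta]$ such that

$$\|\tilde a\|\le\eta\quad\text{and}\quad\|G_{\tilde a}-G_{\varrho\circ\tilde a}-\lambda K_a\|\le\eta\lambda.$$

In case (C), take $\tilde a=ta$ with $t\downarrow0$. By (1.2), $G_{\tilde a}-G_{\varrho\circ\tilde a}=2e^{g(0)}t^qK_a/(q-1)+o(t^q)$. In case (P), order the pair $\{a,a^{\langle q-1\rangle}\}$ as $(b,b^{\langle p-1\rangle})$. Take $\tilde a=tb+t^2b^{\langle p-1\rangle}$ and $\varrho=\operatorname{prox}_{\tau|\cdot|^p}$ with $\tau p\,t^{p-1}=t^2$. Then $\varrho\circ\tilde a=tb$, and $G_{\tilde a}-G_{\varrho\circ\tilde a}=2t^3K_a+O(t^4)$.

Apply (b) to each $a_l$ to obtain $(\varrho_l,\tilde a_l,\lambda_l)$. Starting from $z_0$, perform $n$ rounds. In each round and for each $l$, apply (a) with $(\varrho_l,\tilde a_l)$ exactly $\lfloor1/(n\lambda_l)\rfloor$ times. At every stage, the total form subtracted lies within $C(1/n+n\eta)$ of $\theta K$ for some $\theta\in[0,1]$, with $\theta=1$ at the end. Here $C$ depends only on $a_1,\dots,a_L$.

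Choose $n$, and then $\eta\le\delta/2$, so that this error is at most $\delta^2/4$. The current form is then always at least $\delta^2\|\cdot\|^2/4\ge G_{\tilde a_l}$, so every step is feasible. By (5.4), the final configuration $z$ satisfies $G_z\ge G_f$. Hence some nonexpansive affine map sends each $z(x)$ to $f(x)$.

We have built a nonexpansive map that sends $z_0(x)$ to $f(x)$. Composed with $x\mapsto(x,0)$, it approximates $f$ within $\delta$ on $X$. Up to translations, (5.5) thresholds one coefficient and leaves the others unchanged. In case (P) it is therefore a cascade, as $\operatorname{Id}\in\mathcal T$.

In case (C), replace the identity on each unchanged coefficient by $\xi\mapsto\sqrt k\,\varrho(\xi/\sqrt k)$. This amounts to spreading $\xi$ isometrically over $k$ coefficients, applying $\varrho$ to each, and applying the adjoint map. Since $\varrho'(0)=1$, the additional error on $X$ is at most $\delta$ for large $k$. $\square$

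We now verify (5.3) for small Hölder maps. The polynomial of Proposition 3.2, which disproved contractivity above $s_q$, supplies the required control of high frequencies.

**Proposition 5.3** *Let $q>2$ and $s_q<\sigma<2$. Then there exists $C=C(q,\sigma,d)$ such that, for every finite $X\subset Q$, every $q$-admissible $B$, and every real $f\in C^\sigma(Q)$,*

$$B(f)\le C\|f\|_{C^\sigma(Q)}^2B(\operatorname{Id}).$$

*Proof.* Fix $s$ such that $s_q<s<\min\{\sigma,3/2\}$, and set $\varrho=\operatorname{prox}_{|\cdot|^q/q}$. No constant below depends on $X$ or $B$. We repeatedly use the fact that $\sqrt B$ is a seminorm that vanishes on constants.

*Step 1: For every $F\in C_c^\infty(\mathbb R)$, there exists $C_F$ such that $B(F\circ a)\le C_FB(a)$ for all $a\in\mathbb R^X$.*

The derivative $\varrho'=1/(1+(q-1)|\varrho|^{q-2})$ is continuous, of class $C^1$ and monotone on each open half-line, and vanishes at infinity. Thus $\varphi=\varrho''$ is a nonzero element of $L^1(\mathbb R)$. Choose a real Schwartz function $\psi$ such that $\widehat\psi\in C_c^\infty(\mathbb R\smallsetminus\{0\})$ and $\int_0^\infty\widehat\varphi(\delta)\widehat\psi(\delta)\,d\delta/\delta=1$. Write $\psi_\delta=\psi(\cdot/\delta)/\delta$, and similarly for $\varphi$.

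Since $\psi$ and $F''$ have mean zero, $\|\psi_\delta*F''\|_1=O(\min\{\delta,1/\delta\})$. Hence $d\nu=(\psi_\delta*F'')(t)\,dt\,d\delta/\delta$ is a finite signed measure. Taking Fourier transforms gives Calderón's formula $F''=\int_0^\infty\varphi_\delta*\psi_\delta*F''\,d\delta/\delta$. Integrating twice, we get

$$F(\xi)-F(0)=\int\delta\Big(\varrho\Big(\frac{\xi-t}\delta\Big)-\varrho\Big(\frac{-t}\delta\Big)\Big)d\nu(t,\delta).$$

By (5.2), $\sqrt{B(F\circ a)}\le\|\nu\|\sqrt{B(a)}$.

*Step 2: The function $\lambda(\xi)=B(\cos\langle\xi\mid\cdot\rangle)+B(\sin\langle\xi\mid\cdot\rangle)$ satisfies*

$$\int_{\mathbb R^d}\lambda(\xi)(1+\|\xi\|)^{-d-2s}d\xi\le CB(\operatorname{Id}).\tag{5.6}$$

Let $a$ be given by Proposition 3.2, and let $n$ be its degree. Set $b=a^{\langle q^*-1\rangle}$ and $\kappa_k=\operatorname{Re}\big(\widehat a(k)\overline{\widehat b(k)}\big)$. Then $\sum_{k=1}^n\kappa_kk^{2s}<0$. Apply (5.1) to $b(\langle\xi\mid\cdot\rangle+\theta)$ and average over $\theta\in\mathbb T$. This gives

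$$(\forall\xi\in\mathbb R^d)\quad\sum_{k=1}^n\kappa_k\lambda(k\xi)\ge0.$$

Because $X$ is finite, $\lambda$ is bounded. We may therefore integrate against $\|\xi\|^{-d-2s}$ over $\|\xi\|\ge1$, which yields

$$\sum_{k=1}^n\kappa_kk^{2s}\int_{\|\xi\|\ge k}\lambda(\xi)\|\xi\|^{-d-2s}d\xi\ge0.$$

The region $\|\xi\|\ge n$ appears here with a negative total coefficient. Hence

$$\int_{\|\xi\|\ge n}\lambda(\xi)\|\xi\|^{-d-2s}d\xi\le C\sup_{\|\xi\|\le n}\lambda(\xi).$$

We have $B(\langle\xi\mid\cdot\rangle)\le\|\xi\|^2B(\operatorname{Id})$. Step 1, applied to cutoffs of $\cos$ and $\sin$, thus bounds the supremum by $CB(\operatorname{Id})$. This proves (5.6).

*Step 3: Superpositions of bumps.*

Fix a nonzero, nonnegative $\zeta\in C_c^\infty(]0,1[^d)$, and let $N\ge1$. If $(B_{xy})$ is the matrix of $B$, then $\lambda(\xi)=\sum_{x,y}B_{xy}\cos\langle\xi\mid x-y\rangle$. Plancherel's theorem, the bound $|\widehat\zeta(\xi/N)|^2\le CN^{d+2s}(1+\|\xi\|)^{-d-2s}$, and (5.6) give

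$$\int_{\mathbb R^d}B(\zeta(N\cdot-t))\,dt=\frac1{(2\pi N)^d}\int_{\mathbb R^d}|\widehat\zeta(\xi/N)|^2\lambda(\xi)\,d\xi\le CN^{2s}B(\operatorname{Id}).\tag{5.7}$$

Set $w=(2\varrho(\zeta)-\varrho(2\zeta))/3$. As $\varrho$ is strictly concave on $[0,+\infty[$, $w$ is nonnegative and nonzero. Fix $t\in[0,1[^d$ and signs $(c_j)_{j\in\mathbb Z^d}$. Let $(\omega_j)$ be independent random variables, equal to $1$ with probability $2/3$ and to $-2$ with probability $1/3$, and set

$$z=\sum_jc_j\omega_j\,\zeta(N\cdot-t-j).$$

The terms have disjoint supports, and only finitely many are nonzero on $X$. Since $\varrho$ is odd, $\mathbb E\,\varrho(z)=\sum_jc_jw(N\cdot-t-j)$. The $\omega_j$ have mean $0$ and variance $2$. Jensen's inequality and (5.2) therefore yield

$$B\Big(\sum_jc_jw(N\cdot-t-j)\Big)\le\mathbb E\,B(z)=2\sum_jB(\zeta(N\cdot-t-j)).$$

By convexity, this remains true whenever $|c_j|\le1$. Averaging over $t$ and using (5.7), we obtain, for every bounded continuous $c\colon\mathbb R^d\to\mathbb R$,

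$$B\big((c*w)(N\cdot)\big)\le CN^{2s}\|c\|_\infty^2B(\operatorname{Id}).\tag{5.8}$$

*Step 4: Conclusion.*

Extend $f$ to $\mathbb R^d$ with comparable $C^\sigma$ norm. Take a Littlewood–Paley decomposition $f=\sum_{j\ge0}f_j$, where $f_j$ has spectrum in the ball of radius $2^{j+1}$ and $\|f_j\|_\infty\le C2^{-j\sigma}\|f\|_{C^\sigma}$.

The smooth function $\widehat w$ has no zero on some ball of radius $2r$ centered at $0$, with $r\le1$. Choose a real Schwartz function $\phi$ such that $\widehat\phi\,\widehat w=1$ near the closed ball of radius $r$. With $N_j=2^{j+1}/r$ and $c_j=\phi*f_j(\cdot/N_j)$, we have $f_j=(c_j*w)(N_j\cdot)$ and $\|c_j\|_\infty\le\|\phi\|_1\|f_j\|_\infty$. By (5.8),

$$\sqrt{B(f)}\le C\sum_{j\ge0}2^{j(s-\sigma)}\|f\|_{C^\sigma}\sqrt{B(\operatorname{Id})},$$

and the series converges. $\square$

We can now answer Problem 1.3.

**Theorem 5.4** *Let $\mathcal T$ and $q$ be as in case (P) or (C) of Problem 1.3, and let $1<s<s_q<\sigma<2$. Then there exist $c,C>0$ such that the following hold.*

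(i) *Every $f\in\mathcal N(\mathcal T)$ satisfies $\|f-f(0)\|_{H^s(Q)}\le C$. In case (P), this is also true for $s=s_q$.*

(ii) *Every $f\colon Q\to\mathbb R^m$ such that $\|f\|_{C^\sigma(Q)}\le c$ belongs to $\mathcal N(\mathcal T)$.*

*Moreover, (i) fails for every $s>s_q$, and (ii) fails for every $\sigma\in\,]1,s_q[$.*

*Proof.* Assertion (i) is Corollary 4.4. Proposition 5.3, applied to the components of $f$, gives (5.3) when $c$ is small, so (ii) follows from Proposition 5.2. The last statement follows from (i), (ii), and the fact that $C^\sigma(Q)\not\subset H^s(Q)$ when $\sigma<s$. $\square$

**Remark 5.5** Theorem 5.4 leaves open the endpoint $\sigma=s_q$ and, in case (C), the endpoint $s=s_q$. It does not bound the depth or width needed in (ii).

## 6 Applications

### 6.1 Comparison of power penalties

**Corollary 6.1** *Let $p_1,p_2\in\,]1,+\infty[\,\smallsetminus\{2\}$. Then*

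$$\mathcal N(\mathcal T_{p_1})\subset\mathcal N(\mathcal T_{p_2})\quad\Leftrightarrow\quad|1/p_1-1/2|\le|1/p_2-1/2|.$$

*In particular, conjugate exponents generate the same operators.*

*Proof.* Set $q_i=\max\{p_i,p_i^*\}$. The condition on the right means that $q_1\le q_2$. Now (5.1) says that the matrix semigroup $e^{-tB}$ is nonexpansive on $\ell^q(X)$, and for positive semidefinite $B$ it is nonexpansive on $\ell^2(X)$. If $q_1\le q_2$, the Riesz–Thorin theorem thus shows that $q_2$-admissible forms are $q_1$-admissible, and Proposition 5.2 gives the inclusion. If $q_1>q_2$, then $s_{q_1}<s_{q_2}$, and Theorem 5.4 excludes it. $\square$

For the explicit thresholders of [7, Example 2.7], the exponents $p=4/3$ and $p=4$ generate one class, with critical smoothness $7/6$. The exponents $p=3/2$ and $p=3$ generate a strictly smaller one, with critical smoothness $5/4$.

### 6.2 Spectrally normalized networks

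**Example 6.2** The following activation functions fall under case (C).

| $\varrho(\xi)$ | $1-\varrho'(\xi)$ | $q$ | $s_q$ |
|---|---|---|---|
| $\tanh\xi$ | $\tanh^2\xi$ | $4$ | $7/6$ |
| $\arctan\xi$ | $\xi^2/(1+\xi^2)$ | $4$ | $7/6$ |
| $\xi/(1+\lvert\xi\rvert)$ | $\lvert\xi\rvert(2+\lvert\xi\rvert)/(1+\lvert\xi\rvert)^2$ | $3$ | $5/4$ |

For these activations, Proposition 1.2 fails even up to a constant factor. Indeed, if a Lipschitz map belongs to no $H^s(Q)$ with $s>1$, then none of its nonzero multiples belongs to $\mathcal N(\{\varrho\})$.

**Corollary 6.3** *In the setting of Problem 1.3, let $H(\delta)$ be the logarithm of the least number of balls of radius $\delta$ in $L^2(Q;\mathbb R^m)$ needed to cover $\{f\in\mathcal N(\mathcal T)\mid f(0)=0\}$. Then $H(\delta)=\delta^{-d/s_q+o(1)}$ as $\delta\downarrow0$.*

*Proof.* The unit balls of $H^s(Q)$ and $C^\sigma(Q)$ have metric entropies in $L^2(Q)$ of exact orders $\delta^{-d/s}$ and $\delta^{-d/\sigma}$ [10, Section 3.3]. The set $\mathcal N(\mathcal T)$ is invariant under the addition of constants, and covering a bounded set of constants costs only $O(\log(1/\delta))$. Apply Theorem 5.4 and let $s$ and $\sigma$ tend to $s_q$. $\square$

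Thus, modulo constants, tanh networks of unlimited depth and width whose weights have spectral norm at most one have metric entropy $\delta^{-6d/7+o(1)}$. By Proposition 1.2, the corresponding order for ReLU networks is $\delta^{-d}$.
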